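# Commuting Multi-resolution Quantization and the Cost of an Unknown Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** A commuting multi-resolution quantizer is a family of quantizers that can be applied in any order with the same result as the coarsest one alone. It allows a number to be relayed over fixed-rate links when each node knows only the sizes of its own links. For a uniformly distributed scalar and every $L^p$ error, we find the exact cost of this ignorance: the minimum, over all relay schemes, of the worst-case ratio between the end-to-end error and the error of the best quantizer for the narrowest link. The ratio is $2/\ln 3$ for maximum error and about 1.27 dB for mean squared error. One ternary commuting quantizer attains it for all $p$. If the route is revealed to one end, the optimal ratio at high resolution is given by the same formula in base 2 instead of base 3. The converse makes no assumption on the shapes of the cells.

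## I. Introduction

A multi-resolution quantizer (MRQ) lets a coarse quantization be computed from a fine one. Li [1] motivated such quantizers by a relay problem. A number passes through a chain of links with different alphabet sizes, and each node knows only the sizes of its own links. If every node applies the member of an MRQ that fits its outgoing link, then the last message determines the output of the quantizer for the narrowest link, which we call the bottleneck. Li found the limiting tradeoff between rate and error for asymptotically scale-invariant MRQs.

To extract that output, however, the receiver must quantize once more at the resolution of the bottleneck, which it does not know. For example, send $x=0$ over links of sizes 2 and 4, using uniform quantizers on $[0,1)$. The number becomes $1/4$ and then $3/8$. The receiver sees the same message as when $x=0.49$ is sent directly over a link of size 4, so it cannot tell that a correction is needed.

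This raises two questions. What does it cost that nobody knows the bottleneck? And is an MRQ the right scheme at all? The nodes could instead use unrelated quantizers, or spend part of each message on describing the links already crossed.

In this paper we answer both questions for a uniform scalar source. We compare the end-to-end $L^p$ error with that of the best single quantizer for the bottleneck. At high resolution, the smallest ratio that can be guaranteed on all routes is

$$
\Lambda_p(b)=\frac{b-1}{\ln b}\left(\frac{1-b^{-p}}{p\ln b}\right)^{1/p},\tag{1}
$$

where $b$ is one plus the number of ends (sender and receiver) that are not told the route. By continuity, $\Lambda_p(1)=1$ and $\Lambda_\infty(b)=(b-1)/\ln b$.

The bound in [1, Corollary 11] equals $\log_2\Lambda_p(2)$, so it describes a relay with one informed end. When no node is informed, the answer is $\Lambda_p(3)$. It is attained by a commuting MRQ, which adds no error beyond a single quantization at the bottleneck. The lower bound is approached on routes whose length does not grow with the resolution. For $b=3$ it extends to continuous positive densities on $[0,1]$ (for $p<\infty$) and, without the bound on route length, to schemes with private randomness and finite dithers.

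Sections II and III define relay schemes and their loss. Section IV states the main theorem and gives the constructions. Section V proves the converse, and Section VI extends it.

### A. Previous Work

Successive refinement goes back to Koshelev [2] and Equitz and Cover [3], in whose models a decoder knows which layers it has received. The commuting property appears in the work of Zhang, Xu, Li and Wang [4] under the name *strong idempotence*. They give an example with three rates for a uniform source and test image codecs, but do not determine what the property costs.

De Bruijn and Erdős [5] found the constant $1/\ln 2$ for the longest piece of a repeatedly broken stick, together with a logarithmic construction attaining it; see also [6]. Our results for $b=2$ are modest variations on [1] and [5], included for comparison. Brethouwer, Buijsrogge and Fokkink [7] extended the bounds of [5] to processes in which every break produces a prescribed number of pieces. Our ternary partitions are of this kind, and we claim no novelty for them as partitions. Their use for rounding resembles balanced ternary arithmetic, where rounding is truncation [8].

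The main contribution is the converse for $b=3$, where no splitting rule is given in advance. A relay scheme need not have nested cells. Even in a commuting MRQ, a new cell may take points from both sides of an old reconstruction level. We cannot simply assume interval cells, since optimal MRQs do not always have them [9]. Our use of long routes to force a rigid structure is related to the work of Niesen, Fragouli and Tuninetti [10] on cascades of channels. It relies on the standard fact that a self-map of a finite set has an idempotent power.

## II. Relay Schemes and Commuting Quantizers

Write $[k]=\{1,\dots,k\}$, and let $\lambda$ denote Lebesgue measure. All maps are measurable.

**Definition 1.** A *relay scheme* consists of encoders $e_k:[0,1)\to[k]$, relay maps $r_{k,l}:[k]\to[l]$ and decoders $g_k:[k]\to\mathbb R$, for all $k,l\ge1$. A *route* is a finite sequence $\mathbf k=(k_1,\dots,k_n)$ of link sizes. Its *bottleneck* is $\min\mathbf k$, and its end-to-end map is

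$$
T_{\mathbf k}=g_{k_n}\circ r_{k_{n-1},k_n}\circ\cdots\circ r_{k_1,k_2}\circ e_{k_1}.
$$

The sender is *informed* if the encoder may depend on all of $\mathbf k$. The receiver is *informed* if the decoder may. We let $b$ be one plus the number of uninformed ends.

In particular, a relay does not know its position on the route. Schemes are deterministic until Section VI.

**Definition 2.** Let $Q_k:[0,1)\to[0,1)$ take at most $k$ values, called *levels*. The family $\{Q_k\}_{k\ge1}$ is an *MRQ* if $Q_k\circ Q_l=Q_k$ for all $k\le l$. It is *commuting* if also $Q_l\circ Q_k=Q_k$ for all $k\le l$.

A commuting MRQ gives a relay scheme with $T_{\mathbf k}=Q_{\min\mathbf k}$ and no informed end: a message on a link of size $k$ names a level of $Q_k$.

We also consider families $\{\tilde Q_s\}_{s>0}$ on $\mathbb R$ indexed by step size, as in [1]. Such a family is commuting if $\tilde Q_s\circ\tilde Q_t=\tilde Q_{\max\{s,t\}}$ for all $s,t$.

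## III. Quantities of Interest

Let $X\sim\mathrm{Unif}[0,1)$. For $0<p<\infty$, every set $A$ of finite measure and every point $c$ satisfy

$$
\int_A|x-c|^p\,dx\ge\frac{2(\lambda(A)/2)^{p+1}}{p+1}.\tag{2}
$$

By convexity, the least $L^p$ error of a quantizer with $k$ levels is therefore

$$
\Delta_p(k)=\frac{(p+1)^{-1/p}}{2k},\qquad \Delta_\infty(k)=\frac1{2k}.
$$

We use these formulas for all real $k>0$.

**Definition 3.** The *loss* of a scheme on a route, and its *asymptotic loss*, are

$$
L_p(\mathbf k)=\frac{\|X-T_{\mathbf k}(X)\|_p}{\Delta_p(\min\mathbf k)},\qquad
L_p=\limsup_{k\to\infty}\ \sup_{\min\mathbf k=k}L_p(\mathbf k).
$$

For a quantizer $Q$ on $\mathbb R$ and $p<\infty$, the corresponding quantities are

$$
N(Q)=\limsup_{T\to\infty}\frac{|Q([0,T))|}{T},\qquad
D(Q)=\limsup_{T\to\infty}\frac1T\int_0^T|x-Q(x)|^p\,dx.
$$

We say that $\{\tilde Q_s\}$ has *loss at most $L$* if, for some $\rho>0$ and all $s>0$,

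$$
N(\tilde Q_s)\le\rho/s\quad\text{and}\quad D(\tilde Q_s)\le\big(L\,\Delta_p(\rho/s)\big)^p.
$$

## IV. Logarithmic Ternary Multi-resolution Quantizer

The following theorem is our main result.

**Theorem 4.** For $0<p\le\infty$ and each of the four choices of informed ends, the minimum asymptotic loss of a relay scheme is $\Lambda_p(b)$. In each case one scheme is optimal for all $p$, and its informed ends use only the bottleneck. If neither end is informed, there is an optimal scheme that is a commuting MRQ and has loss at most $\Lambda_p(3)$ on every route.

| Informed ends | $b$ | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|---|
| Both | 1 | 1 | 1 | 1 |
| Sender only, or receiver only | 2 | 1.041 | 1.061 | 1.443 |
| Neither | 3 | 1.105 | 1.158 | 1.820 |

We prove achievability here and the lower bound in Section V. For $m\ge1$, let

$$
H_m=[\log_3m,\ \log_3(m+1))-\lfloor\log_3m\rfloor,\qquad
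y_m=\log_3(2\lceil m/2\rceil)-\lfloor\log_3m\rfloor.
$$

Thus $y_m$ is the endpoint of $H_m$ that comes from the even one of $m$ and $m+1$. It lies in $(0,1)$ because powers of 3 are odd. The intervals $H_1,H_2$ partition $[0,1)$, and $H_{3m},H_{3m+1},H_{3m+2}$ partition $H_m$. By induction, $H_k,\dots,H_{3k-1}$ partition $[0,1)$.

**Definition 5.** The *logarithmic ternary multi-resolution quantizer* is given by $Q_k(x)=y_m$ for $x\in H_m$, where $k\le m<3k$.

*Proof of achievability in Theorem 4.* It suffices to treat $p<\infty$, since the bounds below pass to the limit $p\to\infty$.

*Neither end informed.* The quantizer $Q_1$ is constant. In passing from $Q_k$ to $Q_{k+1}$, only $H_k$ changes. Of its three parts, the one adjacent to $y_k$ keeps that level. The other two receive their common endpoint as a new level.

By induction, $Q_k$ has $k$ levels, each level lies in its own cell, the partitions are nested, and levels are never removed. For $k\le l$, the point $Q_l(x)$ lies in the $Q_k$-cell of $x$, so $Q_k\circ Q_l=Q_k$. The point $Q_k(x)$ is a level of $Q_l$, so $Q_l\circ Q_k=Q_k$. Hence the family is commuting.

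Since $\lambda(H_m)=\int_m^{m+1}(t\ln3)^{-1}dt$, Jensen's inequality gives

$$
\mathbf E|X-Q_k(X)|^p=\sum_{m=k}^{3k-1}\frac{\lambda(H_m)^{p+1}}{p+1}
\le\frac1{p+1}\int_k^{3k}\frac{dt}{(t\ln3)^{p+1}}
=\big(\Lambda_p(3)\Delta_p(k)\big)^p.
$$

*Only the receiver informed.* Let $\mathcal P_k$ be the partition from [5] into the intervals $[\log_2m,\log_2(m+1))$ modulo 1, for $k\le m<2k$. These partitions are nested, and the same calculation gives

$$
\sum_{A\in\mathcal P_k}\frac{2(\lambda(A)/2)^{p+1}}{p+1}\le\big(\Lambda_p(2)\Delta_p(k)\big)^p.\tag{3}
$$

A message on a link of size $k$ names a cell of $\mathcal P_k$. The sender names the cell of $x$, and each relay names the cell containing the left endpoint of the incoming cell. Every message then names a subset of the $\mathcal P_{\min\mathbf k}$-cell of $x$. The receiver outputs the midpoint of that cell.

*Only the sender informed.* Choose $z_1,z_2,\dots$ so that, for $k\ge2$, the points $z_1,\dots,z_k$ are the endpoints of the cells of $\mathcal P_{k-1}$. Put $g_k(i)=z_i$ and $r_{k,l}(i)=\min\{i,l\}$. For bottleneck $k$, the sender names the nearest of $z_1,\dots,z_k$. By (3), the error is at most $\Lambda_p(2)\Delta_p(k-1)$.

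*Both ends informed.* Use the same relay maps with the uniform quantizer for the bottleneck. ∎

There is also a version on the line. In the terminology of [1], a family is *centered* if its cells are intervals with their midpoints as levels. Consider the length of the $\tilde Q_s$-cell of a uniform point in a long interval, divided by $s$. The family is *asymptotically scale-invariant* if the law of this ratio converges, uniformly in the position of the interval, to a limit independent of $s$. The following construction adapts Li's renewal argument, whose splitting rule goes back to Kakutani [11].

**Proposition 6.** For $0<p<\infty$ and $\epsilon>0$, there is a commuting, centered, asymptotically scale-invariant MRQ on $\mathbb R$ with loss at most $\Lambda_p(3)+\epsilon$.

*Proof.* Choose $\alpha,\beta>0$ with $\alpha+2\beta=1$ and $\ln\alpha/\ln\beta$ irrational. Split each interval $[-\alpha^n,\alpha^n)$, $n\in\mathbb Z$, recursively in proportions $\beta:\alpha:\beta$. Its middle part is $[-\alpha^{n+1},\alpha^{n+1})$, so these splittings form one tree. Let $\tilde Q_s(x)$ be the midpoint of the largest tree interval that contains $x$ and has length at most $s$. The partitions are nested, and a middle part has the same midpoint as its parent. Hence the family is commuting.

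For a uniform point in a tree interval, the log-length of its interval decreases by independent steps distributed as $\xi$, where $\xi=-\ln\alpha$ with probability $\alpha$ and $\xi=-\ln\beta$ otherwise. This law is non-lattice. By the renewal theorem [12], the overshoot of a distant threshold converges in law to the density $\mathbf P(\xi>z)/\mathbf E\xi$ on $z>0$. Let $-\ln W$ have this density.

Apart from two end pieces of length at most $S$, any interval is a union of cells of $\tilde Q_S$, each of length at least $\min\{\alpha,\beta\}S$. Taking $S/s$ large, and then the interval long, proves asymptotic scale invariance with limit $W$.

All normalized cell lengths lie in $[\min\{\alpha,\beta\},1]$. It follows that

$$
N(\tilde Q_s)=\frac{\mathbf E[W^{-1}]}s,\qquad D(\tilde Q_s)=\frac{s^p\,\mathbf E[W^p]}{2^p(p+1)}.
$$

The loss is therefore at most $\mathbf E[W^{-1}]\,\|W\|_p$. As $\alpha\to1/3$, the law of $-\ln W$ tends to $\mathrm{Unif}[0,\ln3]$, and this product tends to $\Lambda_p(3)$. ∎

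## V. Converse Results

The lower bound for $b=1$ follows from the definition of $\Delta_p$. For the other cases we prove a stronger statement, which completes Theorem 4.

**Theorem 7.** For $0<p\le\infty$ and $0<\epsilon<1$, there is an integer $n=n(p,\epsilon)$ with the following property. For every relay scheme with $b\in\{2,3\}$ and every $k\ge n$, some route with at most $n$ links, all of sizes in $[k,nk]$, has loss greater than $(1-\epsilon)\Lambda_p(b)$.

We first bound the errors of two kinds of nested structure. We then find such a structure inside every relay scheme.

**Definition 8.** A *commuting chain* on $G\subseteq[0,1)$ consists of nonempty finite sets of labels $C_0\subseteq\cdots\subseteq C_J$, positions $g:C_J\to\mathbb R$, and maps $i_j:G\to C_j$, such that for $1\le j\le J$:

1. $i_{j-1}(x)$ is a function of $i_j(x)$;
2. if $i_j(x)\in C_{j-1}$, then $i_{j-1}(x)=i_j(x)$.

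For such a chain, put

$$
b=3,\qquad N_j=|C_j|,\qquad D_j=\int_G|x-g(i_j(x))|^p\,dx.
$$

A *partition chain* is a sequence $\mathcal P_0,\dots,\mathcal P_J$ of finite measurable partitions of $G=[0,1)$, each refining the previous one. For such a chain, put

$$
b=2,\qquad N_j=|\mathcal P_j|,\qquad D_j=\sum_{A\in\mathcal P_j}\frac{2(\lambda(A)/2)^{p+1}}{p+1}.
$$

**Theorem 9.** For $0<p<\infty$ and $0<\epsilon<1$, there exist $q>1$, $J\ge1$ and $\delta\in(0,1)$ with the following property. Suppose that $\kappa>0$ and that a chain of either kind satisfies $\lambda(G)\ge1-\delta$ and $N_j\le\kappa q^j$ for $0\le j\le J$. Then, for some $j$,

$$
D_j>\big((1-\epsilon)\Lambda_p(b)\Delta_p(\kappa q^j)\big)^p.
$$

If a random chain satisfies the hypotheses almost surely, the same holds with $\mathbf ED_j$ in place of $D_j$.

The proof uses the functions

$$
\phi(y)=\frac{y^p-1}p-\ln y,\qquad \psi(y)=\phi(\min\{y,1\}),\qquad
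\Phi(v)=\inf_{\substack{Y\subseteq(0,\infty)\\ \lambda(Y)=v}}\int_Y\phi.
$$

The function $\phi$ decreases from $\infty$ to $0$ on $(0,1]$ and then increases to $\infty$. Thus $\psi$ is nonnegative and nonincreasing, and $\phi-\psi$ is nonnegative and nondecreasing. For $0<a\le1$, define $\bar a\ge1$ by $\phi(\bar a)=\phi(a)$. Since $(a,\bar a)$ is a sublevel set of $\phi$,

$$
\Phi(\bar a-a)=\int_a^{\bar a}\phi.\tag{4}
$$

For $0<s\le t$, we have

$$
\phi(y/s)-\phi(y/t)=y^p\,\frac{s^{-p}-t^{-p}}p-\ln\frac ts,\tag{5}
$$

which is nondecreasing in $y$.

**Lemma 10.** Let $b\in\{2,3\}$ and $c_b=\dfrac{2p}{(p+1)\Lambda_p(b)}$. For every $v\ge0$,

$$
(b-1)\int_0^{v/(b-1)}\psi\;-\;\Phi(v)\le\frac{b-1}2\,c_b.
$$

*Proof.* Put $a=(p\ln b/(b^p-1))^{1/p}$. Then $\phi(y)-\phi(by)=(1-(y/a)^p)\ln b$, so $a<1$ and $\bar a=ba$. Let $\theta=\phi(a)$. The function $\psi-\theta$ is positive exactly on $(0,a)$, and $\phi-\theta$ is negative exactly on $(a,ba)$. Subtracting $\theta v$ from each of the two terms, we bound the left side by

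$$
(b-1)\int_0^a(\phi-\theta)-\int_a^{ba}(\phi-\theta)
=b\int_0^a\big(\phi(y)-\phi(by)\big)\,dy=\frac p{p+1}\,ba\ln b.
$$

By (1), $ba\ln b=(b-1)/\Lambda_p(b)$. ∎

*Proof of Theorem 9.* Write $\Lambda=\Lambda_p(b)$ and $s_j=\Lambda/(2\kappa q^j)$ for $0\le j\le J+1$. We show that every chain satisfies

$$
\lambda(G)\ln\frac{s_0}{s_{J+1}}\le\frac{D_0s_0^{-p}}p+2s_0N_0+\sum_{j=0}^JD_j\frac{s_{j+1}^{-p}-s_j^{-p}}p+c_b\sum_{j=1}^Js_j(N_j-N_{j-1}).\tag{6}
$$

*Step 1: (6) implies the theorem.* We have $s_jN_j\le\Lambda/2$. Summation by parts and $1-1/q\le\ln q$ bound the last sum in (6) by $(\Lambda/2)(1+J\ln q)$. If the conclusion fails, then $\mathbf ED_j\le(1-\epsilon)^ps_j^p/(p+1)$ for all $j$. Taking expectations in (6) gives

$$
(1-\delta)(J+1)\ln q\le\frac{(1-\epsilon)^p}{p+1}\cdot\frac{1+(J+1)(q^p-1)}p+\Lambda+\frac p{p+1}(1+J\ln q).
$$

After division by $(J+1)\ln q$, the right side tends, as $J\to\infty$, to

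$$
\frac{(1-\epsilon)^p}{p+1}\cdot\frac{q^p-1}{p\ln q}+\frac p{p+1}.
$$

This is less than 1 for $q$ close to 1. Choosing $q$, then $J$, then $\delta$ gives a contradiction.

*Step 2: (6) for partition chains.* Define

$$
V(\mathcal P,s)=\sum_{A\in\mathcal P}2\int_0^{\lambda(A)/2}\phi(y/s)\,dy\ \ge0.
$$

Since $\phi(y)\le y^p/p+\ln^+(1/y)$, the first two terms on the right of (6) bound $V(\mathcal P_0,s_0)$. By (5),

$$
V(\mathcal P_j,s_{j+1})-V(\mathcal P_j,s_j)=D_j\frac{s_{j+1}^{-p}-s_j^{-p}}p-\ln\frac{s_j}{s_{j+1}}.
$$

Splitting one cell into parts of measures $2su$ and $2su'$ changes $V(\cdot,s)$ by $2s\int_0^u(\phi(y)-\phi(y+u'))\,dy$. The integrand is nonpositive for $y\ge1$. With $v=\min\{u,1\}$, the change is therefore at most $2s(\int_0^v\psi-\Phi(v))\le c_2s$, by Lemma 10. Passing from $\mathcal P_{j-1}$ to $\mathcal P_j$ takes $N_j-N_{j-1}$ splits. Adding all the changes and using $V(\mathcal P_J,s_{J+1})\ge0$ proves (6).

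*Step 3: a potential for commuting chains.* Here the sizes of the cells do not carry enough information, so we use a potential that records the ancestry of each label.

A label in $C_0$ is a *root*, and has birth scale $t_i=s_0$. A label $i\in C_j\setminus C_{j-1}$ has birth scale $t_i=s_j$ and a *parent* $\pi(i)\in C_{j-1}$, chosen so that $i_j(x)=i$ implies $i_{j-1}(x)=\pi(i)$. Let $A_i$ be the set of positions of $i$ and its ancestors. A *gap* of $i$ is a component of $\mathbb R\setminus A_i$.

We ignore the finitely many points $x\in g(C_J)$. For all other real $x$, write $d_i(x)=|x-g(i)|$ and define recursively

$$
U_i(x,t_i)=\begin{cases}\phi(d_i(x)/t_i)&\text{if $i$ is a root},\\[2pt]
\max\{U_{\pi(i)}(x,t_i),\ \psi(d_i(x)/t_i)\}&\text{otherwise},\end{cases}
$$

$$
U_i(x,s)=U_i(x,t_i)+\phi(d_i(x)/s)-\phi(d_i(x)/t_i),\qquad 0<s\le t_i.
$$

We claim that for all $s\le t_i$,

$$
U_i(x,s)\ge\psi\big(\operatorname{dist}(x,A_i)/s\big)\ge0,\tag{7}
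$$

and that every bounded measurable subset $B$ of a gap of $i$ satisfies

$$
\int_BU_i(x,s)\,dx\ge s\,\Phi(\lambda(B)/s).\tag{8}
$$

We argue by induction from the roots, writing $t=t_i$. First take $s=t$. For a root, (7) follows from $\phi\ge\psi$, and (8) from the definition of $\Phi$. For any other label, (7) follows from the parent's bound and the maximum in the definition. Inequality (8) is inherited, because $U_i(x,t)\ge U_{\pi(i)}(x,t)$ and every gap of $i$ lies in a gap of $\pi(i)$.

Now take $s<t$, and put $d=\operatorname{dist}(x,A_i)\le d_i(x)$. By (5) and the monotonicity of $\phi-\psi$,

$$
U_i(x,s)-U_i(x,t)\ge\phi(d/s)-\phi(d/t)\ge\psi(d/s)-\psi(d/t).
$$

This proves (7).

For (8), note that $B$ lies on one side of $g(i)$. Hence $Y=\{d_i(x)/t:x\in B\}$ has measure $\lambda(B)/t$. The function

$$
a\mapsto\lambda(Y\cap(a,\infty))-(\bar a-a)
$$

is continuous on $(0,1]$, is nonnegative at 1, and tends to $-\infty$ at 0. Choose a zero $a$, and let

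$$
Y^*=(Y\cap(0,a])\cup(a,\bar a).
$$

Thus $Y^*$ is obtained by packing the part of $Y$ beyond $a$ against $a$, and $\lambda(Y^*)=\lambda(Y)$.

On the part of $B$ where $d_i(x)\le at$, we have $U_i(x,t)\ge\psi(d_i(x)/t)=\phi(d_i(x)/t)$. The rest of $B$ has measure $t(\bar a-a)$, and to it we apply (8) at scale $t$ together with (4). This gives

$$
\int_BU_i(x,t)\,dx\ge t\int_{Y^*}\phi(y)\,dy.
$$

The function $\phi(ty/s)-\phi(y)$ is nondecreasing in $y$, so packing does not increase its integral:

$$
\int_B\big(U_i(x,s)-U_i(x,t)\big)\,dx\ge t\int_{Y^*}\big(\phi(ty/s)-\phi(y)\big)\,dy.
$$

Adding the last two inequalities yields

$$
\int_BU_i(x,s)\,dx\ge s\int_{(t/s)Y^*}\phi\ \ge\ s\,\Phi(\lambda(B)/s),
$$

which is (8).

*Step 4: the cost of a new label.* Let $i$ be a label other than a root, let $t=t_i$, and put

$$
B=\{x:\psi(d_i(x)/t)>U_{\pi(i)}(x,t)\}.
$$

By (7), every $x\in B$ satisfies $d_i(x)<\min\{t,\operatorname{dist}(x,A_{\pi(i)})\}$. The closed segment from $x$ to $g(i)$ therefore misses $A_{\pi(i)}$. So $B$ is bounded and lies in a single gap of the parent.

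Write $\lambda(B)=tv$. By the monotonicity of $\psi$, inequality (8) and Lemma 10,

$$
\begin{aligned}
\int_{\mathbb R}\big(U_i(x,t)-U_{\pi(i)}(x,t)\big)\,dx
&=\int_B\big(\psi(d_i(x)/t)-U_{\pi(i)}(x,t)\big)\,dx\\
&\le t\Big(2\int_0^{v/2}\psi-\Phi(v)\Big)\le c_3t.
\end{aligned}\tag{9}
$$

This is where base 3 arises. The set $B$ may lie on both sides of the new position, but it lies on only one side of each ancestor.

*Step 5: (6) for commuting chains.* For $x\in G$, abbreviate $i_j=i_j(x)$. By (7),

$$
\begin{aligned}
0\le U_{i_J}(x,s_{J+1})=U_{i_0}(x,s_0)&+\sum_{j=0}^J\big(U_{i_j}(x,s_{j+1})-U_{i_j}(x,s_j)\big)\\
&+\sum_{j=1}^J\big(U_{i_j}(x,s_j)-U_{i_{j-1}}(x,s_j)\big).
\end{aligned}
$$

Integrate over $G$. The first term contributes at most $D_0s_0^{-p}/p+2s_0N_0$, since $\int_{\mathbb R}\ln^+(s_0/|y|)\,dy=2s_0$. The first sum is evaluated by (5).

By the second condition in Definition 8, a term of the second sum vanishes unless $i_j\in C_j\setminus C_{j-1}$. In that case it is the nonnegative integrand on the left of (9). Each new label thus contributes at most $c_3s_j$, and (6) follows. ∎

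We now return to relay schemes.

*Proof of Theorem 7.* We have $L_\infty(\mathbf k)\ge(p+1)^{-1/p}L_p(\mathbf k)$, and $(p+1)^{-1/p}\Lambda_p(b)\to\Lambda_\infty(b)$ as $p\to\infty$. So we may assume $p<\infty$.

Take $q,J,\delta$ from Theorem 9 for $\epsilon/2$. Put $k_j=\lfloor kq^j\rfloor$ and $K=k_J$. The routes used below have sizes in $[k,q^Jk]$ and lengths bounded in terms of $p$ and $\epsilon$, and we take $n$ large enough to include them all. Suppose that they all have loss at most $(1-\epsilon)\Lambda_p(b)$. For $n$ large and $k\ge n$, those with bottleneck at least $k_j$ then satisfy

$$
\|X-T_{\mathbf k}(X)\|_p\le(1-\epsilon/2)\Lambda_p(b)\Delta_p(kq^j).\tag{10}
$$

We construct a chain contradicting Theorem 9 with $\kappa=k$.

*Only the receiver informed.* Partition $[0,1)$ according to the last message on the route $(k_J,k_{J-1},\dots,k_j)$, and call this partition $\mathcal P_j$. This gives a partition chain with $N_j\le k_j$. By (2), $D_j^{1/p}$ is at most the error of the route.

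*Only the sender informed.* On the route $(k_j,k_{j+1},\dots,k_J)$, let $S_j$ be the set of outputs produced by the $k_j$ possible first messages. Then $S_j\subseteq S_{j+1}$. Modulo 1, the set $S_j$ cuts the circle into at most $k_j$ arcs. These arcs form a partition chain with $D_j=\int_0^1\operatorname{dist}(x,S_j+\mathbb Z)^p\,dx$. Again, $D_j^{1/p}$ is at most the error of the route.

*Neither end informed.* Write $e=e_K$ and $g=g_K$, and denote composition by juxtaposition. The map

$$
f_j=r_{k_j,K}\,r_{K,k_j}:[K]\to[K]
$$

takes at most $k_j$ values. If $w$ is a product of these maps, possibly empty, then $gwe$ is the end-to-end map of a route $(K,k_{j_1},K,k_{j_2},\dots,K)$. For an integer $M$ to be chosen, define

$$
E_{J+1}=\mathrm{id},\qquad h_j=E_{j+1}f_jE_{j+1},\qquad E_j=h_j^{M!}.
$$

Every product used below has length bounded in terms of $J$ and $M$. Since $\Lambda_p(3)<2$, inequality (10) shows that its route has error at most $1/k$.

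We claim that, for each such product $w$ and each $j$,

$$
E_jE_jwe(x)=E_jwe(x)\tag{11}
$$

outside a set of measure at most $\eta=4q^JM^{-1/2}+2M^{-p/2}$.

Consider the $M$ messages $h_j^twe(x)$, for $0\le t<M$. If two coincide, the orbit becomes periodic before time $M$, with period dividing $M!$, and (11) holds. Otherwise they are distinct, and with $\rho=\sqrt M/k$ one of the following occurs.

- At least $M/2$ of the $K$ messages decode to points within $\rho$ of $x$. The set of such $x$ has measure at most $2\rho K/(M/2)\le4q^JM^{-1/2}$.
- At least half of the $M$ maps $gh_j^twe$ have error greater than $\rho$ at $x$. By Markov's inequality, the set of such $x$ has measure at most $2(k\rho)^{-p}=2M^{-p/2}$.

This proves the claim.

For $j\le l\le J$, the product $E_j$ begins and ends with $E_l$, say $E_j=E_lw=w'E_l$. Apply (11) with index $l$, once to $w$ and once to the empty product. We obtain a set $G$ of measure at least $1-2(J+1)^2\eta$ on which

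$$
E_lE_je=E_jE_le=E_je\qquad(0\le j\le l\le J).\tag{12}
$$

Choose $M$, depending only on $p$ and $\epsilon$, so that $\lambda(G)\ge1-\delta$.

Put $i_j=E_je$ on $G$, and let $C_j=\bigcup_{l\le j}i_l(G)$. By (12), $E_j$ fixes every element of $C_j$. Since $E_j$ takes at most $k_j$ values, $|C_j|\le k_j$. Also by (12), $i_{j-1}=E_{j-1}i_j$. Because $E_{j-1}$ fixes every element of $C_{j-1}$, both conditions of Definition 8 hold.

Finally, $gi_j$ is the restriction to $G$ of the end-to-end map of a route with bottleneck $k_j$. Hence (10) bounds $D_j^{1/p}$ for every $j$, contradicting Theorem 9. ∎

## VI. Other Sources and Randomized Schemes

The first extension shows that the constant in Proposition 6 is optimal, even among families that are neither centered nor asymptotically scale-invariant.

**Corollary 11.** Let $0<p<\infty$. If a commuting family on $\mathbb R$ has loss at most $L$, then $L\ge\Lambda_p(3)$.

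*Proof.* Suppose $L<(1-\epsilon)\Lambda_p(3)$, and take $q,J,\delta$ from Theorem 9. Put $i_j=\tilde Q_{q^{-j}}$. Let $C_j$ be its set of fixed points in $[0,T)$, each serving as its own position. Let $G$ consist of the $x\in[0,T)$ whose $J+1$ images all lie in $[0,T)$. Markov's inequality gives $\lambda(G)/T\to1$ as $T\to\infty$.

Rescaling by $1/T$ gives a commuting chain. For some $\kappa=(1+o(1))\rho T$, it satisfies $N_j\le\kappa q^j$ and $D_j\le(1+o(1))(L\Delta_p(\kappa q^j))^p$. This contradicts Theorem 9. ∎

**Corollary 12.** Let $0<p<\infty$, and let $X$ have a density $f$ that is continuous and positive on $[0,1]$ and zero elsewhere. Put $Z=\int_0^1f^{1/(p+1)}$, and measure loss against the classical high-resolution error $Z^{1+1/p}\Delta_p(k)$. If neither end is informed, the minimum asymptotic loss is $\Lambda_p(3)$.

*Proof.* Substitute $u=\Gamma(x)=Z^{-1}\int_0^xf^{1/(p+1)}$. Uniformly for $x,y\in[0,1]$ as $|x-y|\to0$,

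$$
f(x)|x-y|^p\,dx=(1+o(1))\,Z^{p+1}|u-\Gamma(y)|^p\,du.\tag{13}
$$

The commuting MRQ $\Gamma^{-1}\circ Q_k\circ\Gamma$ therefore has asymptotic loss at most $\Lambda_p(3)$.

Conversely, suppose a scheme has asymptotic loss below $(1-\epsilon)\Lambda_p(3)$. Clip its outputs to $[0,1]$ and conjugate it by $\Gamma$. Since $\Gamma$ is bi-Lipschitz, this gives a scheme for the uniform source with errors at most $C/k$ for large bottlenecks $k$, where $C$ is a constant.

Construct the chain in the proof of Theorem 7, with the second term of $\eta$ multiplied by $C^p$, and choose $M$ so that $\lambda(G)\ge1-\delta/2$. Remove from $G$ the points where one of the $J+1$ errors exceeds $k^{-1/2}$. These have measure $o(1)$. On the remaining set (13) applies, so

$$
D_j\le(1+o(1))\big((1-\epsilon)\Lambda_p(3)\Delta_p(kq^j)\big)^p.
$$

This contradicts Theorem 9 for $\epsilon/2$. ∎

Finally, we allow stochastic rounding and dithering. In a *randomized scheme*, every node may use fresh private randomness. Every link of size $k$ may also have a fresh dither, uniform on a finite set $\Omega_k$ and seen by both ends of that link. The rule used by a node still depends only on the sizes of its links. The norm in Definition 3 includes all the randomness.

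**Proposition 13.** Let $X\sim\mathrm{Unif}[0,1)$ and $0<p\le\infty$. Every randomized scheme with no informed end has asymptotic loss at least $\Lambda_p(3)$.

*Proof.* As before, assume $p<\infty$. If the asymptotic loss is below $(1-\epsilon)\Lambda_p(3)$, take $q,J,k_j,K$ as in the proof of Theorem 7. For large $k$, (10) then holds for routes of any length.

The *state* of a link is its message together with its dither. Let $P_j$ be the stochastic matrix on $[K]\times\Omega_K$ for the passage $K\to k_j\to K$, acting on row vectors. Define

$$
E_{J+1}=I,\qquad E_j=\lim_{M\to\infty}(E_{j+1}P_jE_{j+1})^{M!}.
$$

For finite stochastic matrices these limits exist and are idempotent. They satisfy $E_jE_l=E_lE_j=E_j$ for $j\le l$. Each $E_j$ is a limit of products of the $P_l$ with $l\ge j$. By Fatou's lemma, the error of the encoder followed by $E_j$ and the decoder obeys the bound in (10).

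Let $C_j$ be the set of extreme invariant distributions of $E_j$. They have disjoint supports, and every invariant distribution is a unique mixture of them. By compactness, $E_j=E_{j+1}P_jB$ for some stochastic matrix $B$. Distinct members of $C_j$ must therefore reach disjoint sets of states on the link of size $k_j$ in this factorization. Each reaches at least $|\Omega_{k_j}|$ states, because the dither is fresh. Hence $|C_j|\le k_j$.

Let $e(x)$ be the law of the first state. Every distribution invariant under $E_{j-1}$ is invariant under $E_j$, so we can make the following independent choices.

- For each $\nu\in C_{j-1}$, draw $\sigma(\nu)\in C_j$ with the mixture weights of $\nu$.
- For each $\nu\in C_j$, draw $\pi(\nu)\in C_{j-1}$ with the mixture weights of $\nu E_{j-1}$.
- For each $\nu\in C_J$, draw a position with the law of the decoder's output on an input with law $\nu$.
- Draw $i_J(x)\in C_J$ with the mixture weights of $e(x)E_J$, using one uniform variable for all $x$.

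Extremality of $\nu=\nu E_{j-1}$ gives $\pi(\sigma(\nu))=\nu$ almost surely. Identify $\nu$ with $\sigma(\nu)$, and put $i_{j-1}=\pi\circ i_j$. This defines a random commuting chain on $[0,1)$.

The label $i_j(x)$ is drawn with the mixture weights of $e(x)E_J\cdots E_j=e(x)E_j$, independently of the maps $\sigma$ and the positions. Its position therefore has the law of the decoder's output on $e(x)E_j$. Thus (10) bounds $(\mathbf ED_j)^{1/p}$ for every $j$, contradicting Theorem 9. ∎

The route length in Theorem 7 is independent of the resolution, but our bound on it grows very quickly as $\epsilon\to0$. We do not know the optimal loss for a prescribed number of links, or whether $\Lambda_p(3)$ remains optimal when relays know their positions on the route.
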